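# Experimentation on a Brownian Landscape with Log-Concave Feedback: Segment-Wise Unimodality and Parallel Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition:** A firm tests products whose performances follow a Brownian path. Yang, Guda and Li (2026) show that the expected improvement from one more test is unimodal between adjacent tested products, provided that earlier outcomes are known exactly and gains are valued linearly. We ask what remains true under imperfect feedback, nonlinear profit and simultaneous tests.

**Methodology:** We keep their one-step objective and their Brownian prior with linear mean. Our main tools are Prékopa's theorem, total positivity and the projective symmetry of the heat equation.

**Results:** The expected gain is unimodal on every segment whenever the likelihood of the feedback and the marginal profit are log-concave. This covers standard models of noisy, censored, binary and pending outcomes. Under exact feedback, unimodality also holds for every concave increasing profit function. Still under exact feedback, a batch of any size has a unique best placement in three cases:

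- one test in each of several given bounded segments, with log-concave marginal profit;
- all tests in the unexplored right flank, with zero prior mean and linear or concave exponential profit;
- any given allocation of tests to segments, with zero prior mean, when the aim is to reach a target.

**Implications:** Segment-by-segment bisection remains valid without waiting for exact results. In addition, for every $q$, the best non-adaptive $q$-point design for maximizing a standard Brownian path is unique and symmetric.

**Keywords:** Learning Spillovers, Expected Improvement, Log-Concavity, Parallel Testing.

## 1 Introduction

A firm often chooses its next experiment before it knows how earlier ones turned out. For example:

- a retailer sees a week of sales, censored by stock-outs;
- a food company sees which of two recipes a panel preferred;
- a laboratory has free capacity while several trials are still running.

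Yang, Guda and Li (2026), henceforth YGL, study experimentation over a continuum of products with learning spillovers. Their Theorem 1 shows that expected improvement has a single peak between adjacent tested products. Its proof uses the closed form that is available when all past outcomes are known. We extend the theorem to settings without that closed form.

### 1.1 Illustrative Example

Suppose a retailer has launched a shirt in four shades. It knows the demand for the first, has a noisy estimate for the second, knows only that the third sold out, and has no data on the fourth. All four demands will be known before it commits to mass production. Which shade should it launch next?

The best performance so far is now a random variable, correlated with the performance of the candidates. The expected gain is therefore an average of single-peaked functions with different peaks. Such averages can have several peaks. We show that log-concave feedback rules this out.

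### 1.2 A Preview of the Main Results

Let the prior mean be linear. Write $g(x)$ for the expected improvement from testing $x$, and $w(x)$ for the probability that $x$ beats every launched product. Under log-concave feedback, we prove that

$$g'(x)/w(x)^2\quad\text{is strictly decreasing between adjacent launched products.}$$

Thus $g$ is strictly concave in the coordinate $\int w^2dx$. Theorem 1 proves this, with a suitably weighted $w$, for every log-concave marginal profit. Theorem 2 proves unimodality for every concave profit function under exact feedback. Each contains the uniqueness and unimodality statements in YGL's Theorems 1, 2 and B.2.

Theorems 3 and 4 choose many tests jointly, under exact feedback, in the three cases listed in the abstract. We do not prove joint uniqueness for several tests inside one bounded segment under linear profit. In that case we obtain unimodality in each coordinate only.

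## 2 Literature Review

Our questions come from Bayesian experimentation, and our tools from convexity and total positivity.

### 2.1 Experimentation and Learning

Kushner (1964) introduced Brownian models for global optimization, and Callander (2011) used them to study trial and error. Expected improvement goes back to Mockus et al. (1978); Locatelli (1997) studies it under the Brownian prior. As we recall, unimodality for exact observations is already noted in this older literature (see Törn and Žilinskas, 1989). We claim no novelty for that case.

With linear profit, our objective is known as noisy expected improvement (Letham et al., 2019) or parallel expected improvement (Ginsbourger et al., 2010). It is usually optimized numerically from several starting points, and Wang et al. (2020) prove convergence of such a method to stationary points. We know of no earlier unimodality theorem for these criteria.

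Work on non-adaptive Brownian designs concerns error bounds and asymptotics (Ritter, 1990; Al-Mharmah and Calvin, 1996; Bisewski et al., 2017). Theorem 4 instead gives uniqueness at every finite size.

### 2.2 Convexity and Total Positivity

Lemma 2 is a Brascamp–Lieb inequality with an affine weight. Cordero-Erausquin, Livshyts and Rotem (2026) prove a Brascamp–Lieb inequality with a concave weight, so we regard only the application as new. We include a short proof from Prékopa (1973).

Theorem 4 uses total positivity (Karlin, 1968) and the classical Appell transformation. The plan of showing that every stationary point is a strict local optimum, and then counting such points topologically, comes from scalar quantization (Fleischer, 1964; Lamberton and Pagès, 1996).

## 3 Model

Product $x\in[0,1]$ has performance $f(x)=m(x)+W(x)$, where $W$ is a standard Brownian motion and $m(0)=0$. Unit volatility is a choice of units. The firm has launched products $0=x_0<\dots<x_n\le1$. The vector $Y=(f(x_1),\dots,f(x_n))$ has a Gaussian prior density $\Gamma$. The intervals $[x_{i-1},x_i]$ are the *bounded segments*. If $x_n<1$, the segment $[x_n,1]$ is the *right flank*.

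**Definition 1.** A measure, not necessarily finite, is *log-concave* if it has a log-concave density with respect to Lebesgue measure on some affine subspace. Point masses are included. A probability measure is *strongly log-concave* if it equals $e^{-|X|^2/2}$ times a log-concave measure.

**Assumption 1 (Log-Concave Feedback).** Given the history $\mathcal H$, the law of $Y$ is $\Gamma(Y)\Lambda(dY)$ for a log-concave measure $\Lambda$. Given $Y$, the history carries no further information about $f$.

This allows any combination of exact observations and conditionally independent signals with log-concave likelihoods. Examples are Gaussian, Laplace or logistic noise, censored versions of such signals, and logit or probit responses and comparisons. A pending test contributes no likelihood factor. Feedback is *exact* if $Y$ is known.

Profit is a nondecreasing, right-continuous function $u:\mathbb R\to\mathbb R$ of performance.

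**Assumption 2 (Log-Concave Marginal Profit).** The Stieltjes measure $du$ is log-concave.

Examples are linear, exponential, capped linear and logistic profit, and the *target* profit $u(y)=\mathbf 1\{y\ge y^\star\}$.

### 3.1 Firm's Problem

The incumbent is $M=\max_i f(x_i)$. The firm maximizes

$$g(x)=\mathbb E\big[u(\max\{M,f(x)\})-u(M)\mid\mathcal H\big]=\int\mathbb P(M<y\le f(x)\mid\mathcal H)\,du(y).$$

For $u(y)=y$ and exact feedback, this is YGL's Problem Expn-$t$. The objective looks one step ahead and presumes that true performances are revealed before mass production. We assume throughout that $du((M,\infty))>0$ with positive posterior probability, since otherwise $g\equiv0$.

In Sections 4 and 5, $M$ may be any finite convex function of $Y$ that is at least the performance at each launched endpoint of the segment considered. This includes YGL's segment-based incumbent.

## 4 Structural Results

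### 4.1 Derivatives of the Expected Gain

Fix a bounded segment $[x_L,x_R]$ and an interior point $x$. Put $\tau=x-x_L$ and $\tau'=x_R-x$. For a possible value $y$ of $f(x)$, define

$$\alpha=y-m(x)-W(x_L),\qquad \beta=y-m(x)-W(x_R),$$

$$N=\frac\alpha\tau+\frac\beta{\tau'},\qquad S=2m'(x)+\frac\alpha\tau-\frac\beta{\tau'},\qquad \frac1v=\frac1\tau+\frac1{\tau'}.$$

On the right flank, drop the terms containing $\tau'$. Given $Y$, the variable $f(x)$ is normal with mean $y-vN$ and variance $v$. Its density at $y$ is $\varrho=v^{-1/2}\phi(\sqrt v\,N)$. Here $\phi$ and $\Phi$ denote the standard normal density and distribution function.

Let $w(x)$ be the total mass of the measure

$$\nu_x(dY,dy)=\mathbf 1\{y>M\}\,\varrho\,\Gamma(Y)\,\Lambda(dY)\,du(y),$$

and let $\langle\cdot\rangle$ denote expectation under $\nu_x/w(x)$. For $u(y)=y$, we have $w(x)=\mathbb P(f(x)>M\mid\mathcal H)$.

**Lemma 1.** *Let $m\in C^2[0,1]$. Suppose either that Assumptions 1 and 2 hold, or that feedback is exact and $u$ is concave.*

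*(a) Inside the segment, $g$ and $w$ are positive. They are real-analytic there if $m$ is linear. Moreover, $g\to0$ at each launched endpoint.*

*(b) We have $g'=\frac12w\langle S\rangle$ and*

$$\Big(\frac{g'}{w^2}\Big)'=\frac{m''}{w}+\frac{\langle N(S^2-1/v)\rangle-2\langle S\rangle\langle NS\rangle}{4w}.\tag{4.1}$$

*(c) Under Assumptions 1 and 2, there are affine coordinates in which $\nu_x/w(x)$ is strongly log-concave and $|\nabla S|^2=1/v$.*

### 4.2 A Moment Inequality

The next lemma determines the sign of the last term in (4.1).

**Lemma 2.** *Let $N$ and $S$ be affine functions of a strongly log-concave random vector, with $N\ge0$ almost surely. Then*

$$\mathbb E\big[N(S^2-|\nabla S|^2)\big]\le2\,\mathbb E[S]\,\mathbb E[NS].$$

## 5 Analysis: The Optimal Next Test

Call $g$ *strictly unimodal* on a segment if there is a point $x^\star$ such that, in the interior of the segment, $g'>0$ to its left and $g'<0$ to its right.

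### 5.1 Imperfect Feedback

**Theorem 1 (Unique Maximizer under Log-Concave Feedback).** *Let $m$ be linear and let Assumptions 1 and 2 hold. Then $g$ is strictly unimodal on every segment, including the right flank. On a bounded segment, the maximizer is interior and $g'/w^2$ is strictly decreasing.*

On a bounded segment with linear $m$,

$$S=\frac{y-f(x_L)}{x-x_L}+\frac{f(x_R)-y}{x_R-x}.$$

For linear profit, the condition $\langle S\rangle=0$ thus has a simple meaning. Given that the new product wins, the expected slopes of the chords on its two sides cancel. The firm can locate this point by bisection and then compare one candidate per segment.

### 5.2 Arbitrary Concave Profit

YGL allow concave profit in mass production, but value experiments linearly. Under exact feedback, the same concave function can be used in both phases.

**Theorem 2.** *Let $m$ be linear, feedback exact, and $u$ concave and nondecreasing. Then $g$ is strictly unimodal on every segment, and $g''<0$ at any interior stationary point.*

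## 6 Parallel Experimentation

In this section feedback is exact. The firm chooses $q$ tests at once to maximize

$$G(s_1,\dots,s_q)=\mathbb E\big[u(\max\{M,f(s_1),\dots,f(s_q)\})-u(M)\mid\mathcal H\big].$$

By treating the other tests as pending, Theorem 1 shows that $G$ is unimodal in each coordinate between its neighbors. Joint uniqueness needs further arguments.

### 6.1 One Test per Segment

**Theorem 3.** *Let $m$ be linear, let feedback be exact, and let Assumption 2 hold. On the product of any $q$ distinct bounded segments, $G$ has exactly one interior stationary point. This point is the unique maximizer, and the Hessian there is negative definite.*

### 6.2 Many Tests in One Segment

**Theorem 4.** *Let $m=0$, let feedback be exact, and place $q\ge1$ tests $s_1\le\dots\le s_q$ in one segment.*

*(a) Suppose the segment is the right flank. Let $u'(y)=e^{-\gamma y}$ with $\gamma\ge0$, or let $u$ be a target profit. Then $G$ has a unique maximizer, and it has $s_q=1$. With $s_q=1$ fixed, it is the only stationary point satisfying $x_n<s_1<\dots<s_{q-1}<1$.*

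*(b) Suppose the segment is bounded and $u$ is a target profit. Then $G$ has a unique maximizer. It is the only stationary point satisfying $x_L<s_1<\dots<s_q<x_R$.*

The case $\gamma=0$ is parallel expected improvement.

**Corollary 1.** *(a) For every $q$, exactly one design $0=s_0\le s_1\le\dots\le s_q\le1$ maximizes $\mathbb E\max_{0\le i\le q}W(s_i)$. It satisfies $s_i+s_{q-i}=1$ for all $i$.*

*(b) With $m=0$, exact feedback and a target profit, every allocation of a batch among the segments has a unique best placement, up to relabeling.*

## 7 Extensions and Limits

### 7.1 Concave Prior Mean

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $m\in C^2[0,1]$ satisfy $m''<0$. Then $g'/w^2$ is strictly decreasing on any open subinterval of a segment on which $\mathbb E[f(x)\mid Y]\le M$ almost surely.*

### 7.2 The Role of the Assumptions

Log-concavity of feedback cannot be dropped from Theorem 1, and exactness cannot be dropped from Theorem 2.

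**Proposition 2.** *Let $m=0$.*

*(a) If $u(y)=y$, the launched products are $0$ and $1$, and feedback reveals only that $|f(1)|=k$, then $g$ has at least two local maxima for large $k$.*

*(b) With a concave nondecreasing $u$ and one observation subject to Gaussian noise, $g$ can have arbitrarily many local maxima in one segment.*

## 8 Conclusion

The single peak found by YGL persists when the feedback and the marginal profit are log-concave. It reflects concavity in a coordinate determined by the chance of winning. Under exact feedback, uniqueness also extends to arbitrary concave profit and to the batch problems of Section 6. Joint uniqueness of parallel expected improvement inside a single bounded segment remains open.

## A Proofs of Results in the Main Paper

### Proof of Lemma 1

Take the increments of $W$ over the gaps of $\{x_0,\dots,x_n,x\}$, with $W(x)$ replaced by $y-m(x)$. Divide each by the square root of its gap length, and call the resulting vector $X$. This is an invertible affine function of $(Y,y)$, and $\Gamma\varrho$ is proportional to $e^{-|X|^2/2}$.

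The set $\{y>M\}$ is convex. Under Assumptions 1 and 2, $\Lambda\otimes du$ is log-concave. The nonzero coefficients of $S$ in the coordinates $X$ are $\tau^{-1/2}$ and, on a bounded segment, $\tau'^{-1/2}$. This proves (c).

Locally uniformly in $x$, we have $|\Gamma\varrho|\le Ce^{-c|(Y,y)|^2}$. If $m$ is linear, this bound persists for complex $x$ near the open segment, because $1/\tau$ and $1/\tau'$ keep positive real parts. The densities of $\Lambda$ and, on $\{y>M\}$, of $du$ grow at most exponentially. These bounds justify the differentiations below. They also show that $w$ and $w\langle S\rangle$ are analytic for linear $m$.

Next, $g(x)$ is the posterior mean of $du((M,f(x)])$. This variable is at most $Ce^{C\|f\|_\infty}$, which is integrable. It tends to zero at a launched endpoint, where $f\le M$. Dominated convergence gives the limits in (a). Positivity follows from $\varrho>0$ and the standing assumption of Section 3.1.

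Put $\delta=v'/v=1/\tau-1/\tau'$. Direct differentiation in $x$ gives

$$N'=-\tfrac12(\delta N+S/v),\qquad S'=2m''-\tfrac12(N/v+\delta S).$$

Hence $(\sqrt v\,N)'=-S/(2\sqrt v)$, and so

$$\partial_x\mathbb P(f(x)\ge y\mid Y)=\tfrac12S\varrho,\qquad \varrho'=\tfrac12(NS-\delta)\varrho.$$

Integration yields

$$2g'=w\langle S\rangle,\qquad 2w'=w(\langle NS\rangle-\delta),$$

$$4g''=w\big(4m''+\langle N(S^2-1/v)\rangle-2\delta\langle S\rangle\big).$$

The first identity completes (a). Substituting all three into $(g'/w^2)'=(g''-2g'w'/w)/w^2$ gives (4.1). ∎

### Proof of Lemma 2

Prékopa's theorem states that integrating a jointly log-concave function over some of its variables gives a log-concave function of the others.

We may assume $\mathbb EN>0$. Write $S=b_0+b\cdot X$, put $\kappa=-\mathbb E[NS]$, and let $e^{-|X|^2/2}B(dX)$ be the law of $X$. Define the smooth function

$$F(\theta)=\mathbb E\big[(N+\kappa\theta)e^{\theta S-\theta^2|b|^2/2}\big]=\int_{N\ge0}(N+\kappa\theta)\,e^{\theta b_0-|X-\theta b|^2/2}\,B(dX).$$

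Choose a closed half-line with endpoint $0$ on which $\kappa\theta\ge0$. There the integrand, including the density of $B$, is jointly log-concave in $(\theta,X)$. Thus $F$ is log-concave on that half-line.

Since $F(0)>0$ and $F'(0)=\kappa+\mathbb E[NS]=0$, we conclude that

$$0\ge F''(0)=\mathbb E[N(S^2-|b|^2)]+2\kappa\,\mathbb ES.\qquad∎$$

### Proof of Theorem 1

On a bounded segment, $\mathbb E[f(x)\mid Y]$ is a convex combination of the endpoint performances, so it is at most $M$. Hence $N>0$ on $\{y>M\}$. Lemmas 1 and 2 show that $g'/w^2$ is nonincreasing. Being analytic, it is either strictly decreasing or constant.

The function $g$ is positive and vanishes at both endpoints, so $g'$ takes both signs. The ratio is therefore strictly decreasing and has exactly one zero.

On the flank, write $m(x)=\mu x$. Then

$$S=\frac{y-f(x_L)}\tau+\mu,\qquad N=\frac{y-f(x_L)}\tau-\mu.$$

If $\mu\ge0$, then $S>0$ on $\{y>M\}$, so $g'>0$. If $\mu<0$, then $N>0$, so $g'/w^2$ is again strictly decreasing or constant. It is positive near $x_L$, because $g(x_L+)=0<g$. Either alternative gives strict unimodality. ∎

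### Proof of Theorem 2

On a flank with $\mu\ge0$, we have $g'>0$ as above. In all other cases, $N$ and $S$ are the sum and the difference of two quantities that are nonnegative for $y\ge M$. These are $(y-f(x_L))/\tau$ and either $(y-f(x_R))/\tau'$ or $-\mu$. Thus $|S|\le N$ for $y\ge M$.

Let $x$ be stationary. Put $z=\sqrt v\,N$, let $z_0\ge0$ be its value at $y=M$, and set

$$\bar z=\langle z\rangle,\qquad \zeta=z-z_0,\qquad d=\langle\zeta\rangle>0,\qquad c=v\delta\in[-1,1].$$

Both $S$ and $N$ are affine in $y$, and $\langle S\rangle=0$. Hence $\sqrt v\,S=c(z-\bar z)$. Evaluating $|S|\le N$ at $y=M$ gives $|c|d\le z_0$, and therefore

$$2c^2d\le(1+|c|)d\le\bar z.\tag{A.1}$$

By Lemma 1,

$$g''=\frac{w}{4v^{3/2}}\big(c^2\langle z(z-\bar z)^2\rangle-\bar z\big).\tag{A.2}$$

Since $u$ is concave, $z$ has density $V(z)\phi(z)$ on $(z_0,\infty)$ with $V$ nonincreasing. Integration by parts gives

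$$\langle2\zeta-z\zeta^2\rangle=\int V\,(\zeta^2\phi)'\,dz=-\int\zeta^2\phi\,dV\ge0.$$

Also $\langle z\zeta\rangle\ge\bar zd$. It follows that

$$\langle z(z-\bar z)^2\rangle=\langle z\zeta^2\rangle-2d\langle z\zeta\rangle+d^2\bar z\le2d-d^2\bar z<2d.$$

Together with (A.1), (A.2) and $\bar z>0$, this gives $g''<0$.

Every stationary point is thus a strict local maximum, so there is at most one. The endpoint limits in Lemma 1 complete the proof. ∎

### Proof of Theorem 3

Put $\psi=\phi/\Phi$ and $\ell(z)=z+\psi(z)$. Let $z_i$ be the level $y$ standardized by the posterior mean and standard deviation of $f(s_i)$. The outcomes in distinct segments are independent, so

$$G=\int_{y>M}(1-\Pi)\,du,\qquad \Pi=\prod_i\Phi(z_i).$$

With $a_i=\partial_i\log\Phi(z_i)$, we have $\partial_i\partial_jG=-\int_{y>M}\Pi a_ia_j\,du$ for $i\ne j$. The Hessian is therefore $\operatorname{diag}(D_i)$ minus a Gram matrix, where

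$$D_i=\partial_i^2G+\int_{y>M}\Pi a_i^2\,du.$$

We show that $D_i<0$ at a stationary point.

Treat the other tests as pending, and use the notation of the previous proof for coordinate $i$. Here $z_0$ still corresponds to the known incumbent $M$. The endpoint performances are known, so (A.1) and (A.2) remain valid, now with $|c|<1$. Since $a_i=-\psi(z)S/(2\sqrt v)$,

$$D_i=\frac{w}{4v^{3/2}}\big(c^2\langle\ell(z)(z-\bar z)^2\rangle-\bar z\big).$$

The law of $z$ is induced by $\mathbf 1\{y>M\}\phi(z)\prod_{j\ne i}\Phi(z_j)\,du(y)$, so it is strongly log-concave. Lemma 2, with weight $\zeta$, gives $\langle\zeta(z-\bar z)^2\rangle\le d$. Lemma B.2 gives $\langle(z-\bar z)^2\rangle\le d/\ell(d)$. As $\psi$ decreases, $\ell(z)\le\ell(z_0)+\zeta$. Thus

$$\langle\ell(z)(z-\bar z)^2\rangle\le d+d\,\ell(z_0)/\ell(d).$$

If $z_0\ge d$, the right side is at most $\bar z$, because $\ell(z)/z$ decreases for $z>0$. If $z_0<d$, it is less than $2d$, because $\ell$ increases. In the first case $|c|<1$ gives $D_i<0$, and in the second case (A.1) does. The Hessian is negative definite.

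It remains to count stationary points. For every position of the other tests in their closed segments, Theorem 1 gives a unique interior best response for $s_i$. The derivative $\partial_iG$ is positive to its left and negative to its right. Since $G$ is continuous, this unique response is continuous, so its range is a compact subinterval of the open segment.

Let $s^0$ lie in the product of these ranges. Outside that product, some component of $\nabla G$ has the same strict sign as the corresponding component of $s^0-s$. Lemma B.1 therefore applies to $(1-\theta)\nabla G+\theta(s^0-s)$ and gives exactly one stationary point. Any maximizer consists of best responses, so it is this point. ∎

### Proof of Theorem 4

By translation and Brownian scaling, take the segment to be $[0,1]$. In case (a), fix $s_q=1$ and let $J=q-1$. In case (b), let $J=q$. If $J=0$, only Step 5 is needed. Write

$$0=s_0<s_1<\dots<s_{J+1}=1,\qquad \tau_i=s_i-s_{i-1}.$$

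Let $k_\tau$ be the centered normal density with variance $\tau$. For real $x,x'$, define

$$K_{i,i+1}(x,x')=k_{\tau_{i+1}}(x'-x),\qquad K_{i,j+1}(x,x')=\int_0^\infty K_{ij}(x,z)k_{\tau_{j+1}}(x'-z)\,dz.$$

These are transition densities of the shortfall $y-f$, restricted to be positive at intermediate tests. Subscripts $1$ and $2$ on derivatives of a kernel refer to its two arguments. We have

$$\partial_1\partial_2\log K_{ij}>0.\tag{A.3}$$

For adjacent indices the derivative is $1/\tau_{i+1}$. For $K_{i,j+1}$, it is the covariance of $\partial_1\log K_{ij}(x,z)$ and $z/\tau_{j+1}$ under the normalized integrand. Both are strictly increasing in $z$, by induction.

We next introduce boundary measures $P$ and $Q$ on $(0,\infty)$.

- In case (b), $P=\delta_a$ and $Q=\delta_b$, where $a,b>0$ are the endpoint shortfalls from the target. Then $G=1-K_{0,J+1}(a,b)/k_1(a-b)$.
- In case (a), $Q$ is Lebesgue measure. The measure $P$ is either $\delta_a$ with $a>0$, or $e^{-\gamma\alpha}\mathbf 1\{\alpha>a\}d\alpha$ with $a\ge0$. Up to a positive constant, $G=\int[1-\int K_{0,J+1}(\alpha,\beta)Q(d\beta)]P(d\alpha)$.

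Set

$$p_i(x)=\int K_{0i}(\alpha,x)P(d\alpha),\qquad r_i(x)=\int K_{i,J+1}(x,\beta)Q(d\beta),$$

$$h_i^+=p_i'(0)/p_i(0),\qquad h_i^-=r_i'(0)/r_i(0).$$

Gaussian decay justifies the differentiations below. We drop the positive constant factor in $G$.

**Step 1: The gradient.** For $i<j$, we have $p_j(x)=\int_0^\infty p_i(z)K_{ij}(z,x)\,dz$. The heat equation gives $\partial_{s_i}p_i=\frac12p_i''$ and $\partial_{s_i}K_{ij}=-\frac12\partial_1^2K_{ij}$. Integration by parts yields

$$\partial_{s_i}p_j(x)=-\tfrac12p_i(0)K_{ij}(0,x)\big(h_i^+-\partial_1\log K_{ij}(0,x)\big).\tag{A.4}$$

The same calculation for $K_{0,J+1}$, integrated against $P$ and $Q$, gives

$$\partial_{s_i}G=\tfrac12(p_i'r_i-p_ir_i')(0)=\tfrac12p_i(0)r_i(0)(h_i^+-h_i^-).\tag{A.5}$$

**Step 2: Off-diagonal signs.** Let $H$ be the Hessian at a stationary point. Fix $i<j$, and let $L_1,L_2,L_{12}$ be the partial derivatives of $\log K_{ij}$ at $(0,0)$. The function $r_j$ does not depend on $s_i$, so (A.4) and (A.5) give

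$$H_{ij}=\tfrac14p_i(0)K_{ij}(0,0)r_j(0)\big[L_{12}+(h_i^+-L_1)(h_j^--L_2)\big].$$

Since $r_i(x)=\int_0^\infty K_{ij}(x,z)r_j(z)\,dz$, the number $h_i^-$ is an average of $\partial_1\log K_{ij}(0,z)$ over $z>0$. By (A.3), $h_i^->L_1$. Symmetrically, $h_j^+>L_2$.

Stationarity gives $h_i^+=h_i^-$ and $h_j^-=h_j^+$. Hence $H_{ij}>0$.

**Step 3: Negative definiteness.** For $\lambda$ near $1$, put

$$\varepsilon=\lambda^2-1,\qquad D_i=1+\varepsilon s_i,\qquad \rho_i=\lambda/D_i,\qquad s_i^\lambda=\lambda^2s_i/D_i.$$

This deformation fixes $0$ and $1$, and $s_j^\lambda-s_i^\lambda=\rho_i\rho_j(s_j-s_i)$. The kernels of the deformed design satisfy

$$K_{ij}^\lambda(\rho_ix,\rho_jx')=C_{ij}(\lambda)\,K_{ij}(x,x')\exp\Big(\frac{\varepsilon x'^2}{2D_j}-\frac{\varepsilon x^2}{2D_i}\Big),$$

where $C_{ij}(\lambda)>0$ does not depend on $x,x'$. For adjacent indices, this follows by expanding the square. For other indices, the intermediate exponential factors cancel and the dilations preserve $(0,\infty)$.

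Each exponential factor has zero derivative at the origin. Consequently, $\rho_ih_i^+(s^\lambda)$ is the mean of

$$\eta(\alpha)=\partial_2\log K_{0i}(\alpha,0)$$

under the probability measure proportional to $K_{0i}(\alpha,0)P_\lambda(d\alpha)$. Here

$$P_\lambda=\delta_{a/\lambda}\qquad\text{or}\qquad P_\lambda(d\alpha)=e^{-\gamma\lambda\alpha-\varepsilon\alpha^2/2}\,\mathbf 1\{\alpha>a/\lambda\}\,d\alpha.$$

The derivative of this mean at $\lambda=1$ is, respectively,

$$-a\eta'(a)\qquad\text{or}\qquad-\operatorname{Cov}(\eta,\gamma\alpha+\alpha^2)-a\,\omega(a)\big(\mathbb E\eta-\eta(a)\big),$$

where $\omega$ is the normalized density. Both are strictly negative, since $\eta'>0$ by (A.3).

Likewise, $\rho_ih_i^-(s^\lambda)$ is the mean of $\tilde\eta(\beta)=\partial_1\log K_{i,J+1}(0,\beta)$ under the measure proportional to $K_{i,J+1}(0,\beta)Q_\lambda(d\beta)$. Here $Q_\lambda$ is $\delta_{\lambda b}$ or $e^{\varepsilon\beta^2/(2\lambda^2)}\mathbf 1\{\beta>0\}d\beta$. The derivative at $\lambda=1$ is $b\tilde\eta'(b)$ or $\operatorname{Cov}(\tilde\eta,\beta^2)$, both strictly positive.

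Let $\xi_i=\partial_\lambda s_i^\lambda|_{\lambda=1}=2s_i(1-s_i)>0$. By (A.5) and stationarity, we have shown that $(H\xi)_i<0$ for all $i$. For any nonzero vector $t$, Step 2 now gives

$$t^\top Ht=\sum_i\frac{(H\xi)_i}{\xi_i}t_i^2-\sum_{i<j}H_{ij}\xi_i\xi_j\Big(\frac{t_i}{\xi_i}-\frac{t_j}{\xi_j}\Big)^2<0.$$

**Step 4: Counting stationary points.** We first prove two bounds, uniformly over designs:

1. For each $\epsilon>0$, $h_i^+$ is bounded on $\{\tau_i\ge\epsilon\}$.
2. There is $c>0$ such that $h_i^+\ge c/\sqrt{\tau_i}$.

Observe that $\tau_ih_i^+$ is the mean of $z$ under the weight $k_{\tau_i}(z)p_{i-1}(z)\,dz$ on $(0,\infty)$. For $i=1$, read $P(dz)$ in place of $p_0(z)\,dz$.

The numerator and denominator of this mean have the form

$$\int\mathbb E\big[\chi(\alpha+W(s_{i-1}));\ \alpha+W(s_j)>0\text{ for }j<i\big]P(d\alpha),$$

with $\chi(z)=zk_{\tau_i}(z)$ or $k_{\tau_i}(z)$. By dominated convergence, both are continuous and positive on the compact set of weakly ordered designs with $\tau_i\ge\epsilon$. This proves the first bound.

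For the second, let $\hat p_i(x)=\int k_{s_i}(x-\alpha)P(d\alpha)$. The ratio $p_i/\hat p_i$ is nondecreasing, by induction. Indeed, the next ratio is the mean of $\mathbf 1\{z>0\}p_i(z)/\hat p_i(z)$ under the weight $\hat p_i(z)k_{\tau_{i+1}}(x-z)$, which increases with $x$ in likelihood ratio order. Therefore

$$h_i^+\ge\frac{\hat p_i'(0)}{\hat p_i(0)}=\frac{\int\alpha k_{s_i}(\alpha)P(d\alpha)}{s_i\int k_{s_i}(\alpha)P(d\alpha)}\ge\frac{c_1}{\sqrt{s_i}}.$$

The last inequality is immediate for $a>0$. For $a=0$, it follows on rescaling $\alpha$ by $\sqrt{s_i}$.

For $i\ge2$, the ratio $\hat p_{i-1}/k_{s_{i-1}}$ is increasing, and hence so is $p_{i-1}/k_{s_{i-1}}$. Comparison with a half-normal law gives

$$h_i^+\ge\sqrt{\frac{2s_{i-1}}{\pi s_i\tau_i}}.$$

Use the former estimate when $s_i\le2\tau_i$, and the latter otherwise. This proves the second bound. By reflection, both bounds also hold for $h_i^-$, with $\tau_{i+1}$ in place of $\tau_i$.

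Now consider

$$V_i^\theta=\Big[(1-\theta)h_i^++\frac\theta{\tau_i}\Big]-\Big[(1-\theta)h_i^-+\frac\theta{\tau_{i+1}}\Big],\qquad 0\le\theta\le1.$$

Suppose a sequence of zeros converges to the boundary of the ordered simplex. The gaps sum to one, so for some $i$ exactly one of $\tau_i,\tau_{i+1}$ tends to zero. One bracket then diverges while the other stays bounded, which is impossible. The zeros therefore stay in a compact set.

The field $V^1$ is the gradient of $\sum_i\log\tau_i$. It has one zero, with negative definite Jacobian. At a zero of $V^0$, the Jacobian is a positive diagonal matrix times $H$. By Step 3 and Lemma B.1, there is exactly one stationary point.

**Step 5: Maximizers.** The function $G$ is continuous on the closed set of designs. Adding a test at a new location strictly increases it, because a nondegenerate Gaussian vector has full support. So the tests in a maximizer are distinct from each other and from the launched products.

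On the flank, formula (A.5) holds for the last test with $r_q\equiv1$. It gives $\partial_{s_q}G=\frac12p_q'(0)>0$, because $p_q$ is a mixture of normal densities with positive means. Hence $s_q=1$.

In both cases, every maximizer is the stationary point of Step 4. ∎

### Proof of Corollary 1

For (a), apply Theorem 4(a) with $n=0$ and $\gamma=0$. The process $W(1-s)-W(1)$ is a Brownian motion, and $\mathbb EW(1)=0$. Reflecting a design that contains $0$ and $1$ therefore preserves its value. Uniqueness forces symmetry.

For (b), the probability of missing the target is a product of positive factors, one per segment. Apply Theorem 4 to each factor. ∎

### Proof of Proposition 1

The hypothesis gives $N>0$ almost everywhere under $\nu_x$. By Lemmas 1 and 2, $(g'/w^2)'\le m''/w<0$. ∎

### Proof of Proposition 2

(a) Let $Z$ be standard normal, and put $g_0(x)=\mathbb E(\sqrt{x(1-x)}\,Z-kx)^+$. Then $g(x)=\frac12(g_0(x)+g_0(1-x))$. For large $k$, we have $g(k^{-2})=g(1-k^{-2})\ge c/k$, whereas $g(1/2)\le\phi(k)/2$.

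(b) Fix an integer $J\ge2$. Launch $0$, $1/2$ and $1$, and observe $f(1/2)=-k$ exactly. For $0<x<1/2$ and $1\le j\le J$, put

$$R_j(x)=\mathbb P(f(x)\ge jk\mid\mathcal H)=1-\Phi\Big(\frac{k(j+2x)}{\sqrt{x(1-2x)}}\Big).$$

The argument of $\Phi$ has its unique minimum at $t_j=j/(4j+2)$. Hence $R=\sum_jR_j/R_j(t_j)$ tends, as $k\to\infty$, to $1$ at each $t_j$ and to $0$ elsewhere. Choose points that separate and surround the $t_j$. Fix $k$ so that $R$ is larger at every $t_j$ than at all these points.

A suitable Gaussian observation gives $f(1)$ the posterior law $\mathcal N((J+1)k,\epsilon^2)$. For $u(y)=\sum_jc_j\min\{y,jk\}$ with $c_j>0$, conditional independence gives

$$g(x)=\sum_jc_j\int_0^{jk}\mathbb P(f(x)\ge y\mid\mathcal H)\,\Phi\Big(\frac{y-(J+1)k}\epsilon\Big)dy.$$

As $\epsilon\to0$, the weight in the $j$th integral, once normalized, converges to the point mass at $jk$. Choose $c_j$ so that $c_j$ times its mass is $1/R_j(t_j)$. Then $g\to R$ pointwise, so $g$ has at least $J$ local maxima for small $\epsilon$. ∎

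## B Helpful Results

**Lemma B.1.** *Let $V^\theta$, $0\le\theta\le1$, be a continuous homotopy of $C^1$ vector fields on an open subset of $\mathbb R^J$, whose zeros all lie in one compact subset. Suppose $V^1$ has exactly one zero. Suppose also that the Jacobian determinant has sign $(-1)^J$ at every zero of $V^0$ and of $V^1$. Then $V^0$ has exactly one zero.*

*Proof.* The Brouwer degree is invariant under such homotopies. When all zeros are nondegenerate, it equals the sum of the signs of their Jacobian determinants (Deimling, 1985, Chapter 1). ∎

Recall that $\psi=\phi/\Phi$ and $\ell(b)=b+\psi(b)$. A $\mathcal N(b,1)$ variable conditioned to be positive has mean $\ell(b)$ and variance $\ell'(b)=1-\psi(b)\ell(b)$. The function $\ell$ increases from $0$ to $\infty$, and $\psi'=-\psi\ell<0$.

**Lemma B.2.** *If $\zeta\ge0$ is strongly log-concave with mean $d>0$, then $\operatorname{Var}\zeta\le d/\ell(d)$.*

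*Proof.* The claim is trivial for a point mass, so assume that $\zeta$ has a density.

Suppose two densities on $(0,\infty)$ have equal means, and the ratio of the first to the second is log-concave. The first dominates the second exactly on an interval, with ends $t_1\le t_2$. If $t_2<\infty$, integrating $(t-t_1)(t-t_2)$ against their difference shows that the first has no larger variance. If $t_2=\infty$, integrating $t-t_1$ shows that they coincide.

Compare $\zeta$ in this way with the exponential law of mean $d$, and with the conditioned normal law having $\ell(b)=d$. Since $b<d$ and $\psi$ decreases, we obtain

$$\operatorname{Var}\zeta\le\min\{d^2,\ 1-d\psi(d)\}.$$

If $d\ell(d)\le1$, the first bound suffices. Otherwise,

$$\ell(d)\big(1-d\psi(d)\big)<\ell(d)-\psi(d)=d.\qquad∎$$
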